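# Filter Bubbles Erase Their Own Evidence: How Many Users Can a Linear Bandit Recommender Polarize?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a linear bandit recommender whose users drift towards the items they are shown. Lankireddy, Nair and Manjunath introduced this model and concluded that heavy exploitation can split the users into filter bubbles. We determine which splits can last. Suppose that there are $K$ linearly independent items, each the favorite of its own fans, and $p$ attributes per user, one of them constant. For generic attributes, a split can be sustained if and only if each group is a lower face of an explicit polytope. Hence all but at most $(K-1)(p-1)$ users belong to one group, however large or clustered the population is. With a generic catalog of any size in $\mathbb R^d$, a large population cannot be held in $2,\dots,d$ large groups, while $d+1$ groups are possible. We also bound the diversity between users in terms of the variety shown to each user. This bound holds almost surely, at every exploitation level, and does not assume convergence. Finally, we give populations that are polarized at one exploitation level and have only near-consensus equilibria at all sufficiently high levels.

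# Chapter 1. Introduction

## 1.1 Background and Motivation

A recommender system (RS) learns from people whose tastes it is changing. In the usual account of this loop, the RS notices that a user leans towards an item and shows more of it, until the leaning becomes a habit. Different users acquire different habits, and the population breaks into *filter bubbles*. Much of the theory behind this account treats one user at a time. A deployed RS, however, fits one model to all its users.

Lankireddy, Nair and Manjunath [1] proposed a model with such a shared learner. They studied the equilibria inherited from the single-user case and concluded that exploitation can polarize. One of their simulations points the other way. With 100 users whose attributes lie on a hyperplane, which amounts to including a constant attribute, everybody ended up preferring the same item [1, Section 4.3.4]. This observation was left unproved.

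There is a mechanism that works against bubbles. A user who has been captured by an item gives it a reward that depends only on the item. If all users are captured, the identity of the item explains the data, and the regression has no use for the user attributes. The RS then stops treating users differently.

## 1.2 Research objectives

We ask which divisions of a population the RS of [1] can maintain forever. Below, $N$ is the number of users, and $p$ and $d$ are the dimensions of the user and item attributes. One user attribute is constant.

1. **Classification.** For generic linearly independent items, each preferred by its own fans, the sustainable divisions are exactly those whose groups are lower faces of a polytope (Theorem 3.3). At most $(K-1)(p-1)$ users lie outside one group, for every $N$. For Gaussian attributes there is a sharp threshold in $p/N$ (Theorem 3.4).
2. **A gap in the number of bubbles.** For a generic catalog of any size, a sustainable division among at most $d$ items has at most one large group. There can be $d+1$ large groups (Theorem 3.3 and Proposition 3.5).
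3. **A bound for all trajectories.** The first result and the impossibility in the second have a robust form, valid for every exploitation level and user speed (Theorem 4.1).
4. **Exploitation can remove polarization.** For several classes of populations, all equilibria approach consensus as exploitation grows, even when less exploitation gives two lasting bubbles (Theorem 5.1 and Proposition 5.2).

Generic items have distinct lengths. Equal lengths are a boundary case, which we treat for two items and a scalar log-concave attribute (Theorem 5.3). We do not claim that the process always converges.

## 1.3 Literature Review

### 1.3.1 Interactions between RS and users

Jiang et al. [2], Rossi et al. [3] and Dean and Morgenstern [4] show how personalized recommendations narrow or shift the preferences of an individual. Lin et al. [5] prove convergence to consensus or bi-polarization when both users and creators move. Their RS is given the true features and fits no model to rewards. Shashidhar et al. [6] analyze a shared learner whose users have fixed preferences and changing arrival rates. To our knowledge, no earlier work classifies the bubbles that a shared learner can sustain.

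### 1.3.2 Homogenization

Chaney et al. [7] found in simulations that retraining on recommended data makes users more alike. Anwar et al. [8], also by simulation, separate diversity between users from diversity within a user's consumption. They describe a filter bubble as a state in which the first is large relative to the second, and Chapter 4 adopts this distinction. Medepalli [9] derives a collapse of user embeddings from an assumed popularity bias in the interactions. We assume no such bias.

## 1.4 Outline

- Chapter 2 states the model and two tools.
- Chapter 3 classifies the sustainable bubbles.
- Chapter 4 proves the bound for all trajectories.
- Chapter 5 studies the exploitation parameter, and Chapter 6 concludes.

## 1.5 Other related work

**Misspecified learning.** The criterion in Theorem 3.2 is a form of Berk–Nash equilibrium [10]. Stability of uniformly strict equilibria is known for Bayesian learners [11], and lock-in is known for greedy bandits [12]. In our setting the rewards drift, every item is tried forever, and rare exploratory rounds determine part of the fitted model. This requires a separate argument.

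**Borrowed tools.** Lemma 2.2 follows the attainability argument for attractors in Benaïm [13]. The curve in Theorem 3.4 is the weak neighborliness threshold of Donoho and Tanner [15], which we obtain from [16]. Lemma 4.2 is a standard small-ball estimate in the spirit of [17]. Theorem 5.3 was suggested by the absence of stable reaction–diffusion patterns in convex domains [20, 21]. We use the model of [1] but none of its theorems.

# Chapter 2. The Model of Interaction

This chapter describes the process and gives a condition under which it remains in a region forever.

## 2.1 Model Description

There are $N$ users with attributes $v_n$ spanning $\mathbb R^p$. There are $K\ge2$ items with attributes $w_k$ spanning $\mathbb R^d$, which form the columns of $W$. We scale so that $\|w_k\|\le1$. A pair $i=(n,k)$ has context $c_i=v_n\otimes w_k$ and *score* $f_i(\theta)=c_i^\top\theta$.

In round $t$, user $U_t=n$ arrives with probability $\lambda_n>0$, independently of the past. The RS shows item $A_t=k$ with probability $\pi_{nk}(\theta_t)$, where
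$$\pi_{nk}(\theta)=\frac{e^{af_{nk}(\theta)}}{\sum_j e^{af_{nj}(\theta)}}$$
and $a>0$ is the exploitation parameter. Write $i_t=(U_t,A_t)$. The reward is $R_t=w_{A_t}^\top\psi_{U_t,t}+\epsilon_t$, where the exogenous noise is i.i.d. with mean zero and finite variance. The preferences start anywhere and follow
$$\psi_{n,t+1}=\psi_{n,t}+\beta_t[U_t=n]\,(w_{A_t}-\psi_{n,t}),\qquad \beta_t\in(0,1],\quad t\beta_t\to\rho\in(0,\infty).$$
For a fixed $\zeta>0$, the algorithm state $\theta_t$ minimizes
$$\zeta\sum_i f_i(\theta)^2+\sum_{s<t}\big(R_s-f_{i_s}(\theta)\big)^2 .$$

The RS has an *intercept* if $v_n=(1,x_n)$ with $x_n\in\mathbb R^{p-1}$. An invertible linear map of the user attributes does not change the scores. This definition therefore covers both conditions proposed in [1] for learning preferences, namely $N=p$ and attributes on an affine hyperplane.

## 2.2 Obtaining the Asymptotic ODE

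Define the frequency and the mean reward of a pair by
$$Q_t^i=\frac1t\Big(\zeta+\sum_{s<t}[i_s=i]\Big),\qquad Y_t^i=\frac1{tQ^i_t}\sum_{s<t}[i_s=i]R_s .$$
Then $\theta_t=\hat\theta(Q_t,Y_t)$, where for positive $q$
$$\hat\theta(q,y)=\arg\min_\theta\sum_i q_i\big(y_i-f_i(\theta)\big)^2=S^{-1}\sum_i q_iy_ic_i,\qquad S=\sum_i q_ic_ic_i^\top .$$
The fitted scores are the orthogonal projection of $y$ onto the space of score vectors, in the inner product weighted by $q$.

**Lemma 2.1.**

(a) $\|\hat\theta(q,y)\|\le\chi\|y\|_\infty$, where $\chi$ depends only on the contexts.

(b) $\|\sum_i\xi_ic_i\|^2_{S^{-1}}\le\sum_i\xi_i^2/q_i$ for all real $\xi_i$.

(c) Almost surely, $Q^{nk}_t$ and $\psi_{n,t}$ are within $o(1)$ of weighted averages of the past values of $\lambda_n\pi_{nk}(\theta_s)$ and $W\pi_n(\theta_s)$, respectively. The weight of each fixed round tends to zero.

(d) Almost surely, $\theta_t$ is bounded, every pair occurs infinitely often, and $Y_t^{nk}$ is within $o(1)$ of the mean of $w_k^\top\psi_{n,s}$ over the rounds $s<t$ with $i_s=(n,k)$.

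*Proof.* (a) By Cramer's rule and the Cauchy–Binet formula, $\hat\theta$ is a convex combination of the solutions of the nonsingular square subsystems of $c_i^\top\theta=y_i$ [14]. There are finitely many such subsystems.

(b) By Cauchy–Schwarz, $(\sum_i\xi_ic_i^\top z)^2\le(z^\top Sz)\sum_i\xi_i^2/q_i$ for every $z$.

(c) For $Q_t$ this is the strong law for bounded martingale differences. For the preferences, write
$$\psi_{n,t+1}=\psi_{n,t}+\beta_t\lambda_n\big(W\pi_n(\theta_t)-\psi_{n,t}\big)+\beta_tM_{t+1},$$
where $M_{t+1}$ is a bounded martingale difference. The series $\sum\beta_tM_{t+1}$ converges. Adding its tail to $\psi_{n,t}$ removes the last term and changes the target $W\pi_n(\theta_t)$ by $o(1)$. The claim follows because $\sum\beta_t=\infty$.

(d) Divide the noise at the $j$th occurrence of pair $i$ by $j$ and sum over time. This gives an $L^2$-bounded martingale. By Kronecker's lemma, the mean noise tends to zero for every pair that occurs infinitely often. Hence $Y_t$ is bounded, and so is $\theta_t$ by (a). The recommendation probabilities are then bounded below. By the conditional Borel–Cantelli lemma, every pair occurs infinitely often. ∎

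The state $X_t=(Q_t,Y_t,\psi_t)$ satisfies
$$Q^i_{t+1}-Q^i_t=\frac{[i_t=i]-Q^i_t}{t+1},\qquad Y^i_{t+1}-Y^i_t=\frac{[i_t=i]\,(R_t-Y_t^i)}{tQ_t^i+1}.$$
With $\theta=\hat\theta(q,y)$ and $u_{nk}=\lambda_n\pi_{nk}(\theta)$, its asymptotic ODE $\dot X=H(X)$ is
$$\dot q_i=u_i-q_i,\qquad \dot y_{nk}=\frac{u_{nk}}{q_{nk}}\big(w_k^\top\psi_n-y_{nk}\big),\qquad \dot\psi_n=\rho\lambda_n(W\pi_n-\psi_n).\tag{2.1}$$
Differentiating $S\theta=\sum_i q_iy_ic_i$ gives the form used in [1]:
$$S\dot\theta=\sum_{i=(n,k)}u_i\,(w_k^\top\psi_n-f_i)\,c_i.\tag{2.2}$$

## 2.3 Trapping the stochastic process

Let $q^*$ be positive with $\sum_kq^*_{nk}=\lambda_n$. Let $X(q^*)$ be the state with $q=q^*$, $\psi_n=\sum_kq^*_{nk}w_k/\lambda_n$ and $y_{nk}=w_k^\top\psi_n$.

**Lemma 2.2.** Let $g_1,\dots,g_l$ be smooth functions on the states with $q>0$. Suppose that:

- $\mathcal R=\{\max_jg_j\le1\}$ is compact;
- $\nabla g_j^\top H<0$ on $\mathcal R\cap\{g_j\ge1/2\}$ for each $j$;
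- $\max_jg_j(X(q^*))<1/2$ for some $q^*$.

Then, with positive probability, $X_t\in\mathcal R$ for all large $t$.

*Proof.* Consider the auxiliary process in which the pairs $i_t$ are i.i.d. with law $q^*$. The proofs of Lemma 2.1(c) and (d) show that it converges to $X(q^*)$. On any finite horizon, the true law has the positive density $\prod_t u_{i_t}/q^*_{i_t}$ with respect to the auxiliary law. So, for every large $T$, the event $\max_jg_j(X_T)<1/2$ has positive probability.

Condition on such a history, and stop the process when it leaves $\mathcal R$. Uniformly on $\mathcal R$, the increment $\Delta X_t$ has conditional mean $(H(X_t)+o(1))/t$ and conditional second moment $O(t^{-2})$. Fix a small $\eta>0$. If $T$ is large, the inequalities of Markov and Doob give probability at least $1/2$ to the following event. The sum $\sum_{t\ge T}\|\Delta X_t\|^2$ is at most $\eta^2$, and the martingale part of each sum $\sum_{t\ge T}\nabla g_j(X_t)^\top\Delta X_t$ stays in $[-\eta,\eta]$.

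Suppose that on this event the process exits at time $t_2$, with $g_j(X_{t_2})>1$. Let $t_1$ be the last earlier time with $g_j<1/2$. The step from $t_1$ adds $O(\eta)$ to $g_j$, and all later steps have negative first-order drift. Taylor's formula on a compact neighborhood of $\mathcal R$ gives $g_j(X_{t_2})\le1/2+O(\eta)$. This is a contradiction. ∎

## 2.4 Summary

The fitted model obeys a bound that does not involve $a$. To prove that a behavior can last forever, it suffices to find barrier functions for (2.1) and one fixed policy that leads inside them.

# Chapter 3. Sustainable Filter Bubbles

An *assignment* is a map $\sigma:[N]\to[K]$. Its *camps* are the nonempty sets $I_k=\sigma^{-1}(k)$. We call $\sigma$ **sustainable** if, for every $\delta>0$, there is an $a$ for which
$$\liminf_{t\to\infty}\ \min_n\pi_{n\sigma(n)}(\theta_t)\ge1-\delta\tag{3.1}$$
with positive probability. On this event the preferences in camp $I_k$ gather at $w_k$, which is the filter bubble described in [1]. We first give a general criterion and then read it geometrically.

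## 3.1 Conditions for sustaining an assignment

Let $r_{nk}=w_k^\top w_{\sigma(n)}$ be the mean rewards once every user is captured, and let $\bar q_{nk}=\lambda_n[k=\sigma(n)]$. Let $\Theta_\sigma$ be the affine set of minimizers of $\sum_i\bar q_i(r_i-f_i(\theta))^2$. The fitted value $h_n=f_{n\sigma(n)}(\theta)$ is the same for all $\theta\in\Theta_\sigma$. Let $\mathcal O$ be the set of pairs $(n,k)$ with $k\ne\sigma(n)$.

**Lemma 3.1.** If $q>0$ and both $\|q-\bar q\|_\infty$ and $\|y-r\|_\infty$ are at most $\delta\le1$, then $f_{n\sigma(n)}(\hat\theta(q,y))=h_n+O(\delta)$.

*Proof.* The scores are bounded by Lemma 2.1(a). The normal equations therefore give $\sum_i\bar q_i(r_i-f_i(\hat\theta))c_i=O(\delta)$. Subtracting the normal equations of any $\theta^\circ\in\Theta_\sigma$ gives $\bar S(\hat\theta-\theta^\circ)=O(\delta)$, where $\bar S=\sum_i\bar q_ic_ic_i^\top$. Each $c_{n\sigma(n)}$ lies in the range of the fixed symmetric matrix $\bar S$, and the claim follows. ∎

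**Theorem 3.2.**

(a) If $\sigma$ is sustainable, then some $\theta^\circ\in\Theta_\sigma$ has $f_{nk}(\theta^\circ)\le h_n$ for all $(n,k)\in\mathcal O$.

(b) Suppose that some $\theta^\circ\in\Theta_\sigma$ and $\gamma>0$ satisfy
$$f_{nk}(\theta^\circ)\le h_n-\gamma\quad\text{and}\quad r_{nk}\le h_n-\gamma\qquad\text{for all }(n,k)\in\mathcal O.$$
Then $\sigma$ is sustainable. More precisely, there are $a_0$ and $B$, independent of $\rho$ and of the initial preferences, with the following property. For every $a\ge a_0$, with positive probability, both $1-\pi_{n\sigma(n)}(\theta_t)$ and $\|\psi_{n,t}-w_{\sigma(n)}\|$ are at most $Be^{-a\gamma/2}$ for all $n$ and all large $t$.

*Proof of (a).* Take $\delta$ small and a sample path satisfying (3.1) and Lemma 2.1. For large $t$, the vectors $Q_t$ and $Y_t$ are within $3\delta$ of $\bar q$ and $r$. Thus $\|\theta_t\|\le2\chi$, and Lemma 3.1 gives $f_{n\sigma(n)}(\theta_t)=h_n+O(\delta)$. Item $\sigma(n)$ is the most likely item for user $n$, so it has the highest score. Let $\delta\to0$ and take a limit point of these states.

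*Proof of (b).* Put $\varepsilon=e^{-a\gamma/2}$. Throughout, $a$ is large, and no constant depends on $a$ or $\rho$. For $i=(n,k)\in\mathcal O$, let $e_i=\lambda_ne^{a(f_i-h_n)}$. Define
$$\Phi=\sum_{i\in\mathcal O}e_i\Big(f_i-r_i-\frac1a\Big),\qquad L=\Phi+\varepsilon^2\sum_{i\in\mathcal O}\log\frac1{q_i}.$$
Then $\nabla_\theta\Phi=aG$, where $G=\sum_{\mathcal O}e_i(f_i-r_i)c_i$. The logarithmic term will absorb the errors that are magnified by small eigenvalues of $S$.

Set $F_0=2\chi\max_i\|c_i\|$, $F=2F_0+\gamma+1$ and $B=40/(\gamma\min_n\lambda_n)$. We apply Lemma 2.2 to the functions
$$\frac L\varepsilon,\qquad\frac{(q_i-\bar q_i)^2}{(B\varepsilon)^2},\qquad\frac{\|\psi_n-w_{\sigma(n)}\|^2}{(B\varepsilon)^2},\qquad\frac{(y_i-r_i)^2}{(2B\varepsilon)^2},\qquad\frac{e^{-aF}}{q_i}.\tag{3.2}$$
The resulting set $\mathcal R$ is compact. On it, $|f_i|\le F_0$ and $f_{n\sigma(n)}=h_n+O(\varepsilon)$.

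**Step 1: unassigned items are rare.** Let $\bar e=\sum_{\mathcal O}e_i$. Each $i\in\mathcal O$ falls into one of two cases:

- $f_i<h_n-3\gamma/4$, and then $e_i\le\varepsilon^{3/2}$;
- $f_i\ge h_n-3\gamma/4$, and then $f_i-r_i\ge\gamma/4$ and $f_i-f_i(\theta^\circ)\ge\gamma/4$.

For $a\ge8/\gamma$ this gives
$$\frac\gamma8\bar e-O(\varepsilon^{3/2})\le\Phi\le(F_0+1)\bar e,\qquad G^\top(\theta-\theta^\circ)\ge\frac{\gamma^2}{16}\bar e-O(\varepsilon^{3/2}).\tag{3.3}$$
On $\mathcal R$ we have $\Phi\le L\le\varepsilon$, so $\bar e\le9\varepsilon/\gamma$. The softmax denominator of user $n$ is therefore $e^{ah_n}(1+O(a\varepsilon))$. Hence
$$u_i=e_i\big(1+O(a\varepsilon)\big)\quad(i\in\mathcal O),\qquad 1-\pi_{n\sigma(n)}\le B\varepsilon/4.\tag{3.4}$$

**Step 2: the last four barriers.** In (2.1), the variables $q_i$, $\psi_n$ and $y_{nk}$ move straight towards $u_i$, $W\pi_n$ and $w_k^\top\psi_n$. By (3.4) and the definition of $\mathcal R$, each target lies within half of the radius that (3.2) allows for its variable. So each quadratic barrier decreases whenever it is at least $1/2$. The same holds for the last barrier, because $u_i\ge\lambda_ne^{-2aF_0}/K>2e^{-aF}$.

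**Step 3: the first barrier.** Suppose that $L\ge\varepsilon/2$. The logarithmic term is $O(a\varepsilon^2)$. By (3.3), both $\bar e$ and $G^\top(\theta-\theta^\circ)$ are then at least a positive constant times $\varepsilon$. Moreover,
$$\|\theta-\theta^\circ\|_S^2=\sum_iq_i\big(f_i-f_i(\theta^\circ)\big)^2=O(\varepsilon).$$
By Cauchy–Schwarz, $\|G\|^2_{S^{-1}}\ge c\varepsilon$ for a constant $c>0$.

The normal equations for $\Theta_\sigma$ read $\sum_n\lambda_n(r_{n\sigma(n)}-h_n)c_{n\sigma(n)}=0$. Subtracting them from (2.2) gives $S\dot\theta=-G+\sum_i\xi_ic_i$, where
$$\begin{aligned}\xi_i&=u_i(w_k^\top\psi_n-f_i)-\lambda_n(r_i-h_n)=O(\varepsilon)&&(i\notin\mathcal O),\\ \xi_i&=u_i(w_k^\top\psi_n-f_i)-e_i(r_i-f_i)=O(a\varepsilon u_i)&&(i\in\mathcal O).\end{aligned}$$
We have $u_i=O(\varepsilon)$ on $\mathcal O$, and $q_i$ is bounded below off $\mathcal O$. Lemma 2.1(b) now yields
$$\dot\Phi\le-\frac a2\|G\|^2_{S^{-1}}+\frac a2\sum_i\frac{\xi_i^2}{q_i}\le-\frac{ca\varepsilon}2+O(a\varepsilon^2)+O(a^3\varepsilon^3)\sum_{\mathcal O}\frac{u_i}{q_i}.$$
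The derivative of the logarithmic term is $\varepsilon^2\sum_{\mathcal O}(1-u_i/q_i)$. Since $a^3\varepsilon\to0$, adding the two gives $\dot L<0$.

**Step 4: entering the region.** Let $\theta^\dagger$ minimize
$$\sum_{i=(n,k)\in\mathcal O}\Big[(f_i-r_i)^2+M(f_i-h_n+\gamma)_+^2\Big]$$
over $\Theta_\sigma$. Comparison with $\theta^\circ$ shows that $f_i(\theta^\dagger)\le h_n-3\gamma/4$ on $\mathcal O$, once the constant $M$ is large. At $\theta^\dagger$, put
$$\omega_i=1+M\,\frac{(f_i-h_n+\gamma)_+}{f_i-r_i},$$
reading the fraction as zero if its numerator is zero. Since $r_i\le h_n-\gamma$, we have $\omega_i\in[1,1+M]$. The first-order conditions say that $\theta^\dagger$ minimizes $\sum_{\mathcal O}\omega_i(f_i-r_i)^2$ over $\Theta_\sigma$. This minimizer is unique because the contexts span their space.

Take $q^*_i=\varepsilon^2\omega_i$ on $\mathcal O$, and give the rest of each $\lambda_n$ to the pair $(n,\sigma(n))$. At $X(q^*)$, the differences $q-\bar q$, $y-r$ and $\psi_n-w_{\sigma(n)}$ are $O(\varepsilon^2)$. Also $F>\gamma$. So the last four functions in (3.2) tend to zero as $a\to\infty$.

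By Lemma 3.1, every limit point of the bounded family $\hat\theta(q^*,y)$ lies in $\Theta_\sigma$. If $z$ is parallel to $\Theta_\sigma$, then $c_i^\top z=0$ off $\mathcal O$, and the normal equations give $\sum_{\mathcal O}\omega_i(y_i-f_i)c_i^\top z=0$. Hence every limit point equals $\theta^\dagger$. For large $a$ we thus have $f_i\le h_n-2\gamma/3$ on $\mathcal O$, so $\bar e=O(\varepsilon^{4/3})$ and $L/\varepsilon\to0$.

Lemma 2.2 now applies. The stated bounds follow from (3.2) and (3.4). ∎

## 3.2 Filter bubbles are faces of a polytope

Assume that the RS has an intercept. We call the attributes *generic* if:

- any $p$ of the $v_n$ are linearly independent, and so are any $d$ of the $w_k$;
- the lengths $\|w_k\|$ are distinct;
- for any $p+1$ distinct users $n_j$ and any items $k_j$ that are not all equal, the vectors $(v_{n_j},\|w_{k_j}\|^2)$ are linearly independent.

Each condition excludes the zero sets of finitely many nonzero polynomials. So almost all attributes are generic.

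Given $\sigma$, lift user $n$ to the point $(x_n,\|w_{\sigma(n)}\|^2)$. A camp is a *lower face* of the convex hull of these points if some affine function $\ell$ satisfies $\ell(x_n)\le\|w_{\sigma(n)}\|^2$ for all $n$, with equality exactly on that camp.

**Theorem 3.3.** Let the RS have an intercept and generic attributes.

(a) Suppose that $\sigma$ is sustainable and uses $m\le d$ items. Then every camp is a lower face. Every camp except that of the shortest item in use has at most $p-1$ members. In particular, all but at most $(m-1)(p-1)$ users are in one camp.

(b) Suppose that $K=d$ and that $w_j^\top w_k<\|w_k\|^2$ for all $j\ne k$. Then $\sigma$ is sustainable if and only if every camp is a lower face.

The inequality in (b) says that a user captured by an item prefers it to all other items.

*Proof.* The items in use are linearly independent, so some $\xi$ has $w_k^\top\xi=\|w_k\|^2$ for all of them. The state $(1,0,\dots,0)\otimes\xi$ fits all assigned pairs exactly. Hence $h_n=\|w_{\sigma(n)}\|^2$.

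(a) Take $\theta^\circ$ from Theorem 3.2(a) and a camp $I_k$. The score of item $k$ is an affine function $\ell$ with $\ell(x_n)\le h_n$ for all $n$. Equality holds on a set $T\supseteq I_k$. If $T\ne I_k$, then $T$ meets two camps, and the third genericity condition forces $|T|\le p$. So there is an affine $\ell'$ equal to $0$ on $I_k$ and to $1$ on $T\setminus I_k$. For small $\eta>0$, the function $\ell-\eta\ell'$ shows that $I_k$ is a lower face.

If $|I_k|\ge p$, the affine function exposing $I_k$ must be the constant $\|w_k\|^2$. Every other item in use is then longer than $w_k$.

(b) Necessity is part (a). Conversely, $W$ is invertible, so any $K$ affine functions are the scores of some state. Use the exposing function for each item in use, and the constant $-1$ for the other items. Theorem 3.2(b) applies. ∎

We note three consequences in the setting of (b).

**Small populations polarize freely.** If $N=p$, every assignment is sustainable. This agrees with the picture in [1].

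**With two items, the longer one captures a fringe or everybody.** Its possible camps, other than the whole population, are exactly the sets of users on the proper faces of $\operatorname{conv}\{x_n\}$. Indeed, an exposing function of that camp is maximal exactly on it. Conversely, a steep affine function exposes any such face, and a constant exposes the other camp.

**The count is sharp.** A facet of $\operatorname{conv}\{x_n\}$ contains $p-1$ users. If there are $K-1$ disjoint facets, give them the $K-1$ longest items and give everybody else the shortest. Steep affine functions show that this assignment is sustainable.

## 3.3 Effect of the number of user attributes

For a standard normal $Z$, let
$$\alpha^*(b)=\min_{s\in\mathbb R}\big\{b(1+s^2)+(1-b)\,\mathbb E(Z-s)_+^2\big\}.$$

**Theorem 3.4.** Let $K=d=2$ and $w_1^\top w_2<\|w_1\|^2<\|w_2\|^2$. Let the $x_n$ be independent standard Gaussian vectors. Assign item 2 to a set $I$ chosen in advance, and item 1 to all other users. Suppose that $N\to\infty$, $|I|/N\to b\in(0,1)$ and $p/N\to\alpha$. The probability that this assignment is sustainable tends to $1$ if $\alpha>\alpha^*(b)$, and to $0$ if $\alpha<\alpha^*(b)$.

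*Proof.* By Theorem 3.3, we must decide whether $I$ is a face of $\operatorname{conv}\{x_n\}$. By Motzkin's transposition theorem and genericity, this holds exactly when the subspace $\{z:\sum_nz_nx_n=0\}$ meets the cone
$$\mathcal C=\Big\{z\in\mathbb R^N:\sum_nz_n=0,\ z_n\ge0\text{ for }n\notin I\Big\}$$
only at zero. The subspace is uniformly random, of codimension $p-1$.

Let $\delta(\mathcal C)$ be the expected squared distance from a standard Gaussian vector to the polar cone of $\mathcal C$. Theorem I of [16] states that the intersection is trivial with probability at least $1-\eta$ if $p-1\ge\delta(\mathcal C)+\sqrt{8N\log(4/\eta)}$. It is trivial with probability at most $\eta$ if $p-1\le\delta(\mathcal C)-\sqrt{8N\log(4/\eta)}$.

The polar cone consists of the vectors that equal some $s$ on $I$ and are at most $s$ elsewhere. So
$$\delta(\mathcal C)=\mathbb E\min_s\Big[\sum_{n\in I}(Z_n-s)^2+\sum_{n\notin I}(Z_n-s)_+^2\Big].$$
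After division by $N$, these convex functions of $s$ converge to the coercive function defining $\alpha^*(b)$. Their minima therefore converge, and they are bounded by the uniformly integrable sequence $\frac1N\sum_nZ_n^2$. Thus $\delta(\mathcal C)/N\to\alpha^*(b)$. ∎

For example, $\alpha^*(1/2)\approx0.70$. Holding a prescribed half of the users in a separate bubble takes about $0.7N$ attributes per user.

## 3.4 Effect of the catalog and the intercept

Neither the bound $m\le d$ nor the intercept can be dropped from Theorem 3.3(a).

**Proposition 3.5.** Let the arrivals be uniform. In each case below there is a density such that, for i.i.d. attributes drawn from it, the conclusion holds almost surely for all large $N$.

(a) With an intercept, and for an open set of catalogs with $K=d+1$, there is a sustainable assignment with $d+1$ camps of asymptotically equal size.

(b) Without an intercept, and for two orthogonal items, there is a sustainable assignment with two camps of asymptotically equal size.

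*Proof.* (a) Let $s_1,\dots,s_{d+1}$ be the unit vertices of a regular simplex centered at $0$. Let $x_n$ be uniform on the union of the closed balls of radius $1/4$ around them, and assign item $k$ to the ball around $s_k$.

First take $w_k=s_k/2$, and replace the sample by its law. The regression defining $\Theta_\sigma$ has a unique solution, since an affine function that vanishes on a ball is zero. By the symmetry of the simplex, the score of item $k$ is $c\,s_k^\top x$, and $c>0$. On the ball around $s_k$, this score is positive and strictly exceeds all other scores. The rewards $w_j^\top w_k$ with $j\ne k$ are negative. So the inequalities of Theorem 3.2(b) hold with a uniform margin. By continuity and the law of large numbers, they hold for nearby catalogs and large samples.

(b) Let $v_n$ be uniform on the balls of radius $1/4$ around $\pm s$, where $s$ is a unit vector. Assign item 1 to the ball around $s$, and item 2 to the other. By symmetry, the limiting scores are $c_1s^\top v$ and $-c_2s^\top v$, with $c_1,c_2>0$. Conclude as in (a). ∎

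## 3.5 Summary

With an intercept and at most $d$ items in use, the number of users outside the main camp is bounded in terms of the model size alone. Adding users does not raise this bound.

# Chapter 4. Polarization along Arbitrary Trajectories

An assignment is an idealized outcome. Camps might be impure, or they might move forever. This chapter covers these cases as well. The RS has an intercept throughout.

## 4.1 An inequality between dissent and variety

Let $P_{k,t}=\sum_n\lambda_n\pi_{nk}(\theta_t)$ be the current share of item $k$. Define the *dissent* and the *variety* by
$$D_t=1-\max_kP_{k,t},\qquad \nu_t=\sum_{n,k}\lambda_n\pi_{nk}(\theta_t)\,\|w_k-\psi_{n,t}\|^2 .$$
Filter bubbles have small variety and large dissent. If both are small, the preferences are near consensus, since the leading item $j$ satisfies $\sum_n\lambda_n\|\psi_{n,t}-w_j\|^2\le2\nu_t+8D_t$. We average on the time scale of the ODE:
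$$\langle z\rangle=\limsup_{T\to\infty}\frac1{\log T}\sum_{t\le T}\frac{z_t}t .$$

The next quantity measures how well a fraction $b$ of the users determines an affine function:
$$\kappa(b)=\inf\Big\{\frac{\sum_nq_n\ell(x_n)^2}{\sum_n\lambda_n\ell(x_n)^2}\ :\ \ell\ne0\text{ affine},\ 0\le q_n\le\lambda_n,\ \sum_nq_n\ge b\Big\}.$$

Fix a set $J$ of $m\ge2$ linearly independent items whose squared lengths differ pairwise by at least $\Delta>0$. Choose $\xi$ with $w_k^\top\xi=\|w_k\|^2$ for $k\in J$, and put
$$\nu_t^J=\nu_t+(1+\|\xi\|)^2\sum_{k\notin J}P_{k,t}.$$
If $J$ is the whole catalog, then $\nu^J=\nu$.

**Theorem 4.1.** Let $0<b<1/(m+1)$ and $\kappa(b)>0$. For every $a$, every $\rho$ and all initial preferences, almost surely
$$\langle D\rangle\le(m-1)\,b+\frac{21}{\Delta^2\kappa(b)}\,\langle\nu^J\rangle .$$

*Proof.* We will use that the Cesàro means $\bar z_t=\frac1t\sum_{s<t}z_s$ of a nonnegative sequence satisfy $\langle\bar z\rangle\le\langle z\rangle$. This follows from $\sum_{t>s}t^{-2}\le1/s$.

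**Step 1: the fit is nearly unpersonalized.** Because of the intercept, $f^*_{nk}=w_k^\top\xi$ is a vector of scores. Let $\mathcal E_t=\sum_iQ_t^i(f_i(\theta_t)-f_i^*)^2$. The projection property, Lemma 2.1(d) and Jensen's inequality give
$$\mathcal E_t\le\sum_iQ^i_t(Y^i_t-f^*_i)^2\le\frac1t\sum_{s<t}\big(w_{A_s}^\top(\psi_{U_s,s}-\xi)\big)^2+o(1).$$
If $A_s\in J$, the summand is at most $\|w_{A_s}-\psi_{U_s,s}\|^2$. Otherwise it is at most $(1+\|\xi\|)^2+o(1)$, by Lemma 2.1(c). Its conditional mean is thus at most $\nu^J_s+o(1)$. The strong law for bounded martingale differences gives $\langle\mathcal E\rangle\le\langle\nu^J\rangle$.

**Step 2: established items.** Let $\bar P_{k,t}=\sum_nQ_t^{nk}$. Call $k\in J$ *established* at time $t$ if $\bar P_{k,t}\ge b$. The scores are bounded and $Q^{nk}_t\le\lambda_n+o(1)$. The definition of $\kappa$ therefore gives
$$\kappa(b)\sum_{k\text{ established}}\ \sum_n\lambda_n\big(f_{nk}(\theta_t)-\|w_k\|^2\big)^2\le\mathcal E_t+o(1).$$
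Call user $n$ *typical* if $|f_{nk}(\theta_t)-\|w_k\|^2|<\Delta/2$ for every established $k$. The other users have total mass at most $4\mathcal E_t/(\Delta^2\kappa(b))+o(1)$.

Let $j$ be the longest established item. For a typical user it is the most likely established item. The items of $J$ are at least $\Delta/2$ apart, so at most one of them is closer than $\Delta/4$ to $\psi_{n,t}$. Removing the largest term of a sum leaves no more than removing any other term. So a typical user has
$$\sum_{k\ne j\text{ established}}\pi_{nk}\le\frac{16}{\Delta^2}\sum_k\pi_{nk}\|w_k-\psi_{n,t}\|^2 .$$
Summing over the users gives
$$D_t\le\frac{16}{\Delta^2}\nu^J_t+\frac{4\mathcal E_t}{\Delta^2\kappa(b)}+\sum_{k\in J}[\bar P_{k,t}<b]\,P_{k,t}+o(1).\tag{4.1}$$
This also holds when no item is established, since the right side is then at least $1$.

**Step 3: the other items.** Fix $b'$ with $b<b'<1/(m+1)$. Choose a smooth $\varphi$ with $[z\le b]\le\varphi'(z)\le[z\le b']$. We have
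$$\bar P_{k,t+1}-\bar P_{k,t}=\frac{[A_t=k]-\bar P_{k,t}}{t+1}.$$
Apply Taylor's formula to the bounded sequence $\varphi(\bar P_{k,t})$. The martingale terms and the second-order terms have convergent sums. Hence the partial sums of $\varphi'(\bar P_{k,t})(P_{k,t}-\bar P_{k,t})/(t+1)$ are bounded. The last sum in (4.1) therefore has average at most $\langle\sum_{k\in J}\varphi'(\bar P_k)\bar P_k\rangle$.

This new sum is at most $(m-1)b'$, unless $\bar P_{k,t}\le b'$ for all $k\in J$. In that case it is at most $mb'$, and $\sum_{k\notin J}\bar P_{k,t}\ge1-mb'-o(1)\ge b'$ for large $t$. Its average is thus at most
$$(m-1)b'+\Big\langle\sum_{k\notin J}\bar P_k\Big\rangle\le(m-1)b'+\langle\nu^J\rangle .$$
Insert this and Step 1 into (4.1). Use $\Delta\le1$ and $\kappa(b)\le1$, and let $b'$ decrease to $b$. ∎

## 4.2 Effect of a large number of users

Let the arrivals be uniform. For generic attributes, $\kappa(b)>0$ exactly when $b>(p-1)/N$. The first term in Theorem 4.1 thus matches the sharp count in Theorem 3.3. The next lemma shows that the constant in the second term need not grow with $N$ or $p$. Let $V$ be the matrix with columns $v_n$.

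**Lemma 4.2.** Let the $v_n$ be independent, with $\mathbb P(|v_n^\top z|\le\eta)\le B\eta$ for all unit $z$ and all $\eta>0$. Let $p\le\alpha N$ and $\alpha<b<1$. There is $\kappa_0=\kappa_0(B,\alpha,b)>0$ such that
$$\mathbb P\big(\|V\|\le B\sqrt N\ \text{ and }\ \kappa(b)<\kappa_0\big)\le2^{-N}.$$

*Proof.* Fix $\alpha<b_1<b_2<b$, and let $M=2B/\sqrt{b_2-b_1}$. Take an $\eta$-net of the unit sphere with at most $(3/\eta)^p$ points. The probability that some net point $z'$ has $|v_n^\top z'|\le M\eta$ for at least $b_1N$ users is at most
$$(3/\eta)^{\alpha N}\,2^N\,(BM\eta)^{b_1N}.$$
For a small fixed $\eta$, this is at most $2^{-N}$. Exclude this event, and suppose that $\|V\|\le B\sqrt N$. For any unit $z$ and its nearest net point $z'$, at most $(b_2-b_1)N$ users have $|v_n^\top(z-z')|>M\eta/2$. So all but $b_2N$ users have $|v_n^\top z|\ge M\eta/2$. This gives $\kappa(b)\ge(b-b_2)(M\eta/2B)^2$. ∎

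Standard Gaussian $x_n$ satisfy the small-ball condition with an absolute constant $B$. They satisfy the norm bound with probability tending to one.

**Other learners and users.** The proof of Theorem 4.1 needs little from the policy and the preferences. Higher scores must get probabilities at least as high, and the preferences must eventually stay within $o(1)$ of the unit ball. Pairs that occur only finitely often contribute $o(1)$. The bound therefore also holds for $\epsilon$-greedy policies, varying $a$, and other preference dynamics.

**Large catalogs.** Linear independence of the items served only to make $\|w_k\|^2$ a vector of scores. If the RS appends the single feature $\|w_k\|^2$ to its contexts, Theorem 4.1 holds with $J=[K]$ for every catalog with distinct lengths. The same is true if it fits a separate regression for each item, as in the disjoint model of [19]. In that case Theorem 3.3(b) also holds for every $K$, because Theorem 3.2 uses only that the contexts span their space.

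## 4.3 Summary

If the recommendations concentrate on at most $d$ generic items, a large population cannot have lasting dissent together with vanishing variety.

# Chapter 5. Effect of the Exploration–Exploitation Tradeoff

Theorem 4.1 permits polarization when the variety is not too small. We now show that raising $a$ can remove this polarization.

The arrivals are uniform and the RS has an intercept. The $x_n$ are i.i.d. with a density $\mu$ that has finite second moments. The *spread* of a state is $\frac1N\sum_n\|\psi_n-\bar\psi\|^2$, where $\bar\psi$ is the mean preference. By Lemma 2.1, whenever $\theta_t$ converges, $X_t$ converges to an equilibrium of (2.1).

## 5.1 Equilibria under heavy exploitation

Let $K=d$. Suppose that $w_j^\top w_k=r_0$ for all $j\ne k$, and that $\gamma_k=\|w_k\|^2-r_0>0$. This includes orthogonal items, and any two items that are preferred by their own fans. At an equilibrium, $\psi_n=W\pi_n$. The score $f_k(x)$ is then the affine regression of $r_0+\gamma_k\pi_k(x)$ on $x$, with weights $\pi_k(x_n)$.

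**Theorem 5.1.** Suppose that the sums $\sum_{k\in T}1/\gamma_k$ are distinct for distinct sets $T$. Suppose also that either $p=2$, or $K=2$ and $\mu$ is elliptical. Then almost surely, for every $\delta>0$, there are $a_0$ and $N_0$ such that every equilibrium has spread less than $\delta$ whenever $a\ge a_0$ and $N\ge N_0$.

For two items, the condition on the sums says only that their lengths differ.

*Proof.* Almost surely, the empirical law of the $x_n$ converges to $\mu$ weakly and in second moments. Take any sequence of equilibria with $a,N\to\infty$. It suffices to find a subsequence along which the spread vanishes.

Pass to a subsequence along which each affine function $a(f_j-f_k)$ either converges, or diverges in norm with a convergent direction. Convergence defines an equivalence relation on the items. Off finitely many hyperplanes, the policies converge locally uniformly to a limit $\bar\pi$. At each such point a single class has all the probability. Call the set where a class does so its *cell*. On that cell, $\bar\pi$ is a softmax of affine functions within the class.

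Let $T$ be a class whose cell has positive measure. For $k\in T$, the normal equations converge to a nonsingular system. So $f_k$ converges to the regression $\bar f_k$ of $r_0+\gamma_k\bar\pi_k$ with weight $\bar\pi_k\mu$. Since $a\to\infty$, the function $\bar f_k$ is the same for all $k\in T$.

We claim that $\bar\pi$ is constant on the cell. Suppose not, and let $p=2$. The item with the largest slope in the softmax has a strictly increasing $\bar\pi_k$. The item with the smallest slope has a strictly decreasing one. Their regressions have slopes of opposite signs, which is a contradiction.

If instead $K=2$, then $T$ contains both items and its cell is the whole space. The policy depends on one linear function $z$ of $x$. For elliptical $\mu$, the conditional mean $\mathbb E[x\mid z]$ is affine in $z$. Hence the regression on $z$ solves the normal equations of the regression on $x$, and the same contradiction follows.

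Thus $\bar f_k=r_0+\gamma_k\bar\pi_k$ is a constant common to $T$. Since $\sum_{k\in T}\bar\pi_k=1$, this constant is
$$r_0+\Big(\sum_{k\in T}1/\gamma_k\Big)^{-1}.$$
These constants differ between classes. If two classes had cells of positive measure, the one with the smaller constant would have limiting probability zero everywhere. So one cell has full measure, and the spread tends to zero. ∎

## 5.2 Exploitation can destroy polarization

**Proposition 5.2.** Let $K=d=p=2$, $w_1\perp w_2$, $\|w_1\|^2=0.9$ and $\|w_2\|^2=1$. There are a density $\mu$ and a value $a_1$ such that, almost surely for all large $N$, the following holds at $a=a_1$. The users form two camps of asymptotically equal size. With positive probability, each user is eventually shown the item of their camp with probability at least $0.99$ at every visit. There is also an equilibrium with such a policy.

Theorem 5.1 applies to the same population. Its polarized equilibria therefore disappear for all large $a$.

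*Proof.* Let $a=a_1$ be a large constant and $\varepsilon=e^{-0.7a}$. Let $\mu$ be uniform on the points within $\varepsilon$ of $-1$ or $1$. Assign item 1 to the users near $-1$, and item 2 to the others. For large $N$, each camp contains at least a third of the users. With $r$ as in Chapter 3, apply Lemma 2.2 to
$$\frac{\|\psi_n-w_{\sigma(n)}\|^2}{(4\varepsilon)^2},\qquad\frac{(y_i-r_i)^2}{(8\varepsilon)^2},\qquad\frac{Nq_i}4,\qquad\frac{e^{-1.2a}}{8Nq_i}.$$
The scores $f_1^\circ(x)=0.45(1-x)$ and $f_2^\circ(x)=0.5(1+x)$ are within $\varepsilon$ of $r$. On $\mathcal R$, the projection property gives $\sum_iq_i(f_i-f_i^\circ)^2\le8(9\varepsilon)^2$. Hence $\frac1N\sum_i(f_i-f_i^\circ)^2=O(e^{-0.2a})$, with an absolute constant.

The scores are affine and both camps are large. So $|f_i-r_i|\le0.1$ for all $i$, once $a$ exceeds an absolute constant. Each user's own item then leads by between $0.7$ and $1.2$. The other item has probability between $e^{-1.2a}/2$ and $\varepsilon$.

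The barrier conditions now follow as in Step 2 of Theorem 3.2. For $q^*$, use the policy that shows the other item with probability $\varepsilon$. Finally, $\mathcal R$ is compact, convex and forward invariant, so it contains an equilibrium by Brouwer's theorem. ∎

## 5.3 Items of equal length

With equal lengths, neither item has an advantage, and balanced polarized equilibria may exist. For log-concave populations they are unstable.

**Theorem 5.3.** Let $K=d=p=2$ and $\|w_1\|=\|w_2\|$. Let $\mu$ be positive, continuously differentiable and strictly log-concave, with $(1+|x|)\mu'(x)$ bounded. For every $\delta>0$ there is $a_0$ with the following property. For each $a\ge a_0$, almost surely for all large $N$, every equilibrium with spread at least $\delta$ is linearly unstable.

*Proof.* Let $z\in\mathbb R^2$ be the coefficient vector of $a(f_2-f_1)$. Write $\mathbb E$ for the average over users, $v(x)=(1,x)$ and $S_k=\mathbb E[\pi_kvv^\top]$. The reward of item $k$ is $\|w_1\|^2-\gamma_1(1-\pi_k)$. Equilibria therefore correspond to solutions of
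$$z=aT(z),\qquad T(z)=\gamma_1\,(S_1^{-1}-S_2^{-1})\,\mathbb E[\pi_1\pi_2v].$$

**Step 1: a test for instability.** Let $s\ge0$. A perturbation $dz$ determines $d\pi$ and $du$. Put
$$dq=\frac{du}{1+s},\qquad d\psi_n=\frac{\rho}{\rho+Ns}\,W\,d\pi_n,\qquad dy_{nk}=\frac{w_k^\top d\psi_n}{1+s}.$$
Through $\hat\theta$, these perturbations change $z$ by $M(s)\,dz$. Here $M$ is continuous, $M(0)=aDT(z)$, and $M(s)\to0$ as $s\to\infty$. If $\det(I-aDT(z))<0$, then $M(s)$ fixes a nonzero vector for some $s>0$. This gives an eigenvector of the linearization of (2.1) with eigenvalue $s$.

**Step 2: passing to $\mu$.** Fix $a$ and let $N\to\infty$. Solutions with spread at least $\delta$ stay bounded. Otherwise their policies would converge, along a subsequence, to a cut at a finite point. Then $T(z)\to0$, contradicting $z=aT(z)$. Also, $T$ and $DT$ converge locally uniformly to their versions under $\mu$. It therefore suffices to prove the determinant inequality under $\mu$, for all large $a$.

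**Step 3: large $a$.** Take solutions under $\mu$ with spread at least $\delta$ and $a\to\infty$. The slope argument in Theorem 5.1 excludes a bounded subsequence. After passing to a subsequence, and swapping the items if needed, $z=\omega(-\xi,1)$ with $\omega\to\infty$ and $\xi$ convergent.

Let $\bar S_1(\xi)$ and $\bar S_2(\xi)$ be the integrals of $vv^\top\mu$ over $x<\xi$ and $x>\xi$. Define
$$\Gamma(\xi)=\mu(\xi)\,(\bar S_1^{-1}-\bar S_2^{-1})\,v(\xi),\qquad \Lambda(\xi)=\log\det\bar S_1+\log\det\bar S_2 .$$
The slope coordinate $\Gamma_1$ of $\Gamma$ is positive, because $\xi$ lies between the means of the two half-lines. Differentiating gives $\Lambda'=v^\top\Gamma$ and $\Lambda''=\Gamma_1+v^\top\Gamma'$.

Let $\eta$ be a standard logistic variable. Then $S_k$ and $\omega\,\mathbb E[\pi_1\pi_2v]$ are the means of $\bar S_k(\xi+\eta/\omega)$ and $(v\mu)(\xi+\eta/\omega)$. By dominated convergence, $\omega T\to\gamma_1\Gamma$, together with first derivatives in $(\log\omega,\xi)$. The equation $z=aT$ gives $a\gamma_1/\omega^2\to1/\Gamma_1$.

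The two partial derivatives of $z-aT$ are thus
$$2z+o(\omega)\qquad\text{and}\qquad-\omega\big((1,0)+\Gamma'/\Gamma_1\big)+o(\omega).$$
Those of $z$ are $z$ and $-\omega(1,0)$. Since $\det[z,e]=-\omega\,v(\xi)^\top e$ for every vector $e$, we obtain
$$\det(I-aDT)\to2\Lambda''/\Gamma_1 .$$

**Step 4: concavity.** We have
$$\det\bar S_2(\xi)=\iint_{x>y>\xi}(x-y)^2\mu(x)\mu(y)\,dx\,dy=\int_\xi^\infty\varphi,\qquad\varphi(y)=\mu(y)\int_0^\infty s^2\mu(y+s)\,ds.$$
Marginals of log-concave functions are log-concave [18]. So the last integral is log-concave in $y$, and $\varphi$ is strictly log-concave.

Now $(\log\det\bar S_2)'$ is the $\varphi$-weighted mean of $(\log\varphi)'$ over $(\xi,\infty)$. The derivative of this mean has the sign of the mean minus $(\log\varphi)'(\xi)$, which is negative. By reflection, $(\log\det\bar S_1)''<0$ as well. Hence $\Lambda''<0$, and the determinant in Step 3 is negative for large $a$. ∎

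## 5.4 Summary

Polarization is not monotone in $a$. For the large populations of this chapter, heavy exploitation leaves no stable polarized equilibrium.

# Chapter 6. Concluding Remarks

A shared regression with an intercept has a limited capacity for filter bubbles. For generic independent items that are preferred by their own fans, the sustainable camps are exactly the lower faces of a polytope, and all but at most $(K-1)(p-1)$ users share one item. Deep polarization of a large generic population requires more than $d$ items in use, a number of user attributes comparable to $N$, or a model without an intercept. Weaker polarization can be supported by exploration, which supplies the evidence that users differ.

Two questions remain open. The first is when the process converges, since Theorem 4.1 allows trajectories with lasting variety. The second is whether Theorems 5.1 and 5.3 extend to many items and log-concave attributes in higher dimension.

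# Appendix A. List of Symbols

| Symbol | Meaning |
|---|---|
| $N,\ K$ | Numbers of users and items |
| $p,\ d$ | Dimensions of user and item attributes |
| $a,\ \rho$ | Exploitation parameter and user speed |
| $f_{nk},\ \pi_{nk}$ | Score and recommendation probability |
| $q,\ y,\ \psi$ | Pair frequencies, mean rewards and preferences |
| $\sigma,\ I_k,\ h_n$ | Assignment, camp and fitted value of the assigned item |
| $D_t,\ \nu_t,\ \langle\cdot\rangle$ | Dissent, variety and long-run average |
| $[\,\cdot\,]$ | Indicator of a statement, or $\{1,\dots,m\}$ for an integer $m$ |
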